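# How Many Sources Can a Convex Truth Discovery Objective Discard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truth discovery seeks a truth vector and a weight for each of $n$ sources, minimizing the weighted sum of squared distances subject to $\sum_i e^{-w_i}=1$. Two corrupted sources can move its solution arbitrarily far. We ask how many sources a normalization can *discard*, by giving them weight exactly zero, while the objective stays convex in the truth vector on every input. Although discarding outliers is usually associated with non-convexity, the answer is a constant fraction. For $\sum_i e^{-w_i}=B$ the fraction is $e^{-2}$. Over all normalizations $\sum_i\phi(w_i)=B$ with convex nonincreasing $\phi$, the maximum number is $\beta^*n+O(1)$, where $\beta^*=1/(2z_0^2)=0.2216\ldots$ and $z_0$ is the positive inflection point of Dawson's integral. Beyond this threshold, even uniqueness of the truth vector fails. No normalization of any form stays convex past $n/4$. For every fixed fraction below $\beta^*$, we give a normalization and a deterministic $(1+\epsilon)$-approximation algorithm whose time is linear in the input size and polylogarithmic in $1/\epsilon$.

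*Keywords:* Truth Discovery, Outliers, Convexity, Sharp Threshold, High Dimension

## 1. Introduction

When several sources describe the same objects, their reports conflict, and it is rarely known which ones deserve belief. Truth discovery estimates the reliability of the sources together with the truth [3]. Li *et al.* [2] cast this task as a weighted least squares problem in which the weights are also variables. Ding and Xu [1] interpreted the objective as an *entropy based geometric variance* and gave the first algorithms with guaranteed quality.

In this model an unreliable source keeps a positive weight, whereas the appropriate weight for a broken sensor or a malicious worker is zero. Zero weights seem to cost convexity. If an objective $\sum_i\ell(\|x-p_i\|)$ is convex on all inputs, then $\ell$ is convex, so the pull of a source cannot decrease as it moves away. The geometric median, for example, bounds the influence of a distant source [5] but never removes it.

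The truth discovery objective is not a sum of this kind, because the normalization couples the sources. We show that this coupling makes convexity compatible with discarding, and we determine how far the two remain compatible.

### 1.1. Problem Formulation and Existing Approaches

**Definition 1 (Truth Discovery).** A *normalization* is a nonempty closed set $\mathcal W\subseteq[0,\infty)^n$ with $0\notin\mathcal W$. Given sources $p_1,\dots,p_n\in\mathbb R^d$, not necessarily distinct, a *truth vector* is a minimizer $p^*$ of
$$F(x)=\inf_{w\in\mathcal W}\sum_{i=1}^n w_i\|x-p_i\|^2. \tag{1}$$
The normalization *can discard $m$ sources* if, for every set of $m$ indices, some $w\in\mathcal W$ vanishes on that set.

The function $F$ is continuous and attains its minimum (Section 6.1).

**Weight normalization function.** Ding and Xu discuss why $\sum_ie^{-w_i}=1$ is preferable to other equations. We consider the following family.

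**Definition 2.** A *profile* is a continuous, convex, nonincreasing function $\phi$ on $[0,\infty)$ with $\phi(0)=1$ and $\inf\phi=0$. The *separable normalization* with profile $\phi$ and *budget* $B\in(0,n)$ is
$$\mathcal W=\Big\{w\in[0,\infty)^n:\ \sum_{i=1}^n\phi(w_i)\le B\Big\}. \tag{2}$$

Requiring equality in (2) gives the same $F$. The conditions $\phi(0)=1$ and $\inf\phi=0$ only fix an affine rescaling. (If $\phi$ were unbounded below, $n-1$ weights could vanish and every source would be a truth vector.) We also allow infinite weights, with $\phi(\infty)=0$ and $\infty\cdot0=0$; this does not change $F$ (Section 6.1).

A zero weight consumes one unit of budget. Hence (2) can discard any $m<B$ sources and no more than $B$. The profile $\max\{1-w,0\}$ gives the trimmed sum of squares.

**The original budget.** The problem of [1, 2] has $\phi(w)=e^{-w}$ and $B=1$. Put $n-2$ sources at $0\in\mathbb R$ and two at $H>0$. Near the origin,
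$$F(x)=(2\ln2)(H-x)^2+O\big(x^2\ln(1/|x|)\big),$$
so $0$ is not a minimizer. By scaling, the truth vector moves away in proportion to $H$, however large $n$ is.

**Existing approaches.** The known guarantees for (1) concern this original case. Ding and Xu [1] obtain a randomized $(1+\epsilon)$-approximation, in nearly linear time when the spread ratio is $\tilde O(\sqrt n)$. Huang, Ding and Xu [4] remove the assumption on the spread and use nearly quadratic time.

Robust statistics has many estimators that reject distant points, and their objectives are generally non-convex [6]. The closest to ours are the S- and $\tau$-estimators [7, 8], which also adapt a scale to the residuals. Uniqueness results for S-estimators assume a symmetric distribution [9] or a contamination neighborhood of one [10]. Estimating location and scale together gives uniqueness for the Cauchy and $t$ likelihoods [11, 12], but their weights never vanish. We are not aware of an earlier study of the question asked here.

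### 1.2. Preliminaries and Our Main Results

We start with a limit that applies to every normalization (see Section 6.2 for the proof).

**Theorem 1.** *If a normalization can discard $m$ sources and $F$ is convex for every input in $\mathbb R$, then $m\le n/4$.*

Separable normalizations come close to this limit. Dawson's integral $D(z)=e^{-z^2}\int_0^ze^{t^2}dt$ satisfies $D'=1-2zD$. Let $z_0=1.501975\ldots$ be the smallest positive zero of $D''=-2(zD)'$ [13, §7.1]. The equation $(zD)'=0$ gives $D(z_0)=z_0/(2z_0^2-1)$. We define $\beta^*$ and record this identity in the form
$$\beta^*=\frac1{2z_0^2}=0.221638\ldots,\qquad 2(1-\beta^*)\,z_0D(z_0)=1. \tag{3}$$

Our results are as follows. The positive ones hold for all inputs in all dimensions.

- **The exponential profile.** The objective is convex for $B\le n/e^2$, and this is sharp for every even $n$ (Section 2).
- **An optimal profile.** An explicit profile gives a convex objective for $B\le\beta^*n$ (Section 3).
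- **A matching bound.** For $B\ge\beta^*n+100$, every profile has an input with two truth vectors. The profile may depend on $n$ and need not be smooth (Section 4).
- **An algorithm.** For any fixed fraction below $\beta^*$, a truncation of the optimal profile ignores that many distant sources completely. Its objective has a deterministic $(1+\epsilon)$-approximation in $O\big(n(d+\log\frac2\epsilon)\log\frac2\epsilon\big)$ time (Section 5).

We repeatedly use two lemmas. The first is a form of the standard duality between weights and robust losses [14, 15], proved in Section 6.3. For a profile $\phi$ and $z\ge0$, let
$$\rho(z)=\inf_{w\ge0}\big(wz^2+\phi(w)\big),$$
and call a minimizing $w\in[0,\infty]$ a *best response* to $z$.

**Lemma 1.** *There is a probability measure $\kappa$ on $(0,\infty)$ such that*
$$\rho(z)=\int\min\{z^2/t^2,1\}\,d\kappa(t),$$
*and every probability measure on $(0,\infty)$ arises from a profile. Put*
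$$\chi(z)=\kappa((0,z]),\qquad \omega(z)=\int_{(z,\infty)}t^{-2}\,d\kappa(t).$$
*Then $\omega(z)$ is a best response to $z$, and $\phi(\omega(z))=\chi(z)$. For $z>0$, every value in $[\chi(z-),\chi(z)]$ equals $\phi(w)$ for some best response $w$.*

In particular, $\rho=z^2\omega+\chi$ and $\omega(z)\le z^{-2}$. Also, $\rho'=2z\omega$ wherever $\omega$ is continuous. The second lemma extends the weight formula of [2].

**Lemma 2.** *For every $x$ and every $s>0$,*
$$F(x)\ge L_s(x):=s^2\Big(\sum_{i=1}^n\rho(\|x-p_i\|/s)-B\Big).$$
*If each $w_i$ is a best response to $\|x-p_i\|/s$ and $\sum_i\phi(w_i)=B$, then $w$ is optimal at $x$ and $F(x)=L_s(x)$.*

*Proof.* Let $z_i=\|x-p_i\|/s$. Every feasible $w$ satisfies
$$\sum_iw_i\|x-p_i\|^2\ge s^2\Big(\sum_i\big(w_iz_i^2+\phi(w_i)\big)-B\Big)\ge L_s(x).$$
The stated conditions make both inequalities tight. □

## 2. A Convex Objective for the Exponential Profile

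Each $L_s$ is bounded and non-convex. However, only its curvature at the points where it touches $F$ matters, and at those points the budget used by the sources is exactly $B$. We therefore charge the negative curvature of each source to its share of the budget.

**Definition 3.** Let $c>0$ and $0<\beta<1/2$. A profile is *$(c,\beta)$-admissible* if $\omega$ is continuous on $(0,\infty)$ and, outside a finite set, is continuously differentiable with
$$(z\omega(z))'\ge c\,(\beta-\chi(z)). \tag{4}$$

For such a profile $\kappa$ has no atoms, so $\chi$ is continuous. For a function $g$ of one variable, write
$$\underline D^2g(t)=\liminf_{h\to0}\frac{g(t+h)+g(t-h)-2g(t)}{h^2}.$$
A continuous $g$ with $\underline D^2g\ge0$ throughout an open interval is convex there. Indeed, after adding $\delta t^2$ for any $\delta>0$, its difference with a chord cannot have an interior maximum.

**Lemma 3.** *Let the profile be $(c,\beta)$-admissible. For $v\in\mathbb R^d$ and a unit vector $u$, the function $g(t)=\rho(\|v+tu\|)$ satisfies $\underline D^2g(0)\ge2c(\beta-\chi(\|v\|))$.*

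*Proof.* Suppose $v\ne0$, and put $z=\|v+tu\|$. Near $t=0$, the derivative $g'(t)=2\omega(z)\langle v+tu,u\rangle$ is continuous. Since $\omega'\le0$, for all but finitely many such $t$ we have
$$g''(t)=2\omega(z)+2\omega'(z)\frac{\langle v+tu,u\rangle^2}{z}\ge2(z\omega)'\ge2c(\beta-\chi(z)).$$
Integrating twice and using the continuity of $\chi$ proves the claim.

If $v=0$, the second difference at $h>0$ is $2\rho(h)\ge2h^2\omega(h)$. The claim follows from $\omega\ge(z\omega)'\ge c(\beta-\chi)$. □

**Lemma 4 (Convexity Lemma).** *Let the profile be $(c,\beta)$-admissible, $0<B\le\beta n$, and $\mu=c(\beta n-B)$. Then $F(x)-\mu\|x\|^2$ is convex for every input.*

*Proof.* Call $x$ *regular* if more than $B$ sources differ from $x$. For regular $x$, the function
$$\Sigma(s)=\sum_{i=1}^n\chi(\|x-p_i\|/s) \tag{5}$$
is continuous, exceeds $B$ for small $s$, and tends to $0$ as $s\to\infty$. Choose $s$ with $\Sigma(s)=B$. By Lemmas 1 and 2, $F\ge L_s$ everywhere, with equality at $x$. Along any unit speed line through $x$, Lemma 3 therefore gives, at $x$,
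$$\underline D^2F\ \ge\ \underline D^2L_s\ \ge\ 2c\sum_{i=1}^n\big(\beta-\chi(\|x-p_i\|/s)\big)=2\mu .$$
So $F-\mu\|x\|^2$ is convex on every segment of regular points.

If $x_0$ is not regular, then $F(x_0)=0$ and more than half of the sources equal $x_0$. There is thus at most one such point. On a line through $x_0$, the continuous function $F(x)-\mu\|x-x_0\|^2$ is convex on each side of $x_0$. Since $F\ge0$, its left derivative at $x_0$ is at most $0$ and its right derivative is at least $0$. Hence it is convex on the whole line. □

**Theorem 2.** *Let $\phi(w)=e^{-w}$. If $B\le n/e^2$, then $F(x)-(n-e^2B)\|x\|^2$ is convex for every input. If $n$ is even and $B>n/e^2$, some input in $\mathbb R$ has at least two truth vectors.*

*Proof.* Here $\omega(z)=\max\{0,-\ln z^2\}$ and $\chi(z)=\min\{z^2,1\}$. For $z<1$, the inequality $-\ln y\ge1-y$ gives
$$(z\omega)'=-\ln(e^2\chi)\ge e^2(e^{-2}-\chi).$$
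For $z>1$, we have $(z\omega)'=0$ and the right side is negative. So the profile is $(e^2,e^{-2})$-admissible, and Lemma 4 applies.

For the second claim, put $n/2$ sources at each of $\pm1$. For small $|x|$, Lemma 2 with $s^2=n(1+x^2)/B$ gives
$$\begin{aligned}\frac{F(x)}n&=(1+x^2)\ln\frac{n(1+x^2)}B-(1+x)^2\ln(1+x)-(1-x)^2\ln(1-x)\\&=\ln\frac nB+\Big(\ln\frac nB-2\Big)x^2+O(x^4).\end{aligned}$$
If $B>n/e^2$, then $0$ is not a minimizer. Since $F$ is even, it has at least two. □

The example of non-convexity in [1] has two sources. The case $B=1$ of Theorem 2 shows that any such example has at most seven.

## 3. A Convex Objective for Budgets up to $\beta^*n$

For the exponential profile, (4) is tight at only one value of $z$. To improve on it, we ask for equality wherever the weight is positive. Since $\chi'=-z^2\omega'$, differentiating $(z\omega)'=2(\beta-\chi)$ gives $\chi''=2z\chi'$. This suggests the following choice.

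**Definition 4 (Dawson Profile).** Let $I=\int_0^{z_0}e^{t^2}dt$. The *Dawson profile* is the profile whose measure $\kappa$ has density $e^{t^2}/I$ on $(0,z_0]$.

**Theorem 3.** *The Dawson profile is $(2,\beta^*)$-admissible. Consequently, for $B\le\beta^*n$, the function $F(x)-2(\beta^*n-B)\|x\|^2$ is convex for every input.*

*Proof.* For $0<z<z_0$, we have $\chi'=e^{z^2}/I$ and $\omega'=-e^{z^2}/(Iz^2)$. Thus
$$(z\omega)'=\omega-\frac{e^{z^2}}{Iz},\qquad (z\omega)''=-\frac{2e^{z^2}}I=-2\chi'.$$
So $(z\omega)'+2\chi$ is constant on $(0,z_0)$. Letting $z\uparrow z_0$ and using (3), we find that the constant is
$$-\frac1{z_0D(z_0)}+2=2\beta^*.$$
For $z>z_0$, we have $\omega=0$ and $\chi=1$, so (4) holds there too. Now apply Lemma 4. □

## 4. A Matching Bound for Every Profile

**Synopsis.** As in the examples of Freedman and Diaconis for M-estimators [16], we look for a symmetric input whose center is not a minimizer. The difficulty is that the profile is arbitrary. We first construct a single distribution that, after scaling, has negative curvature at its center for every profile once the budget fraction exceeds $\beta^*$. We then replace it by a shifted grid of its quantiles, and add a constant number of sources to meet the budget exactly.

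### 4.1. A Hard Distribution

Let
$$Q(t)=\begin{cases}2(1-\beta^*)\,tD(t),&0\le t\le z_0,\\ 1,&t>z_0.\end{cases}$$
By (3) and the choice of $z_0$, this is a distribution function, strictly increasing on $[0,z_0]$. Its density $q$ vanishes at $z_0$, so $f(y)=q(|y|)/2$ is a Lipschitz density on $\mathbb R$. Let $X$ have density $f$, and let $Z=|X|$.

**Lemma 5.** *For every profile, the function $J(\xi)=\mathbb E\,\rho(|X-\xi|)$ satisfies*
$$\lim_{\xi\to0}\frac{J(\xi)-J(0)}{\xi^2}\le2\big(\beta^*-\mathbb E\,\chi(Z)\big).$$

*Proof.* By Lemma 1, $J=\int J_t\,d\kappa(t)$, where $J_t(\xi)=\mathbb E\min\{(X-\xi)^2/t^2,1\}$. Each $J_t$ is even, and differentiation gives
$$J_t''(\xi)=\frac2{t^2}\int_{\xi-t}^{\xi+t}f(y)\,dy-\frac2t\big(f(\xi+t)+f(\xi-t)\big).$$
This is continuous in $\xi$. Its absolute value is at most twice the Lipschitz constant of $f$, for all $t$ and $\xi$. By dominated convergence, the limit in the lemma equals
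$$\int\Big(\frac{Q(t)}{t^2}-\frac{q(t)}t\Big)d\kappa(t).$$
For $t\le z_0$, the integrand is
$$-\big(Q(t)/t\big)'=-2(1-\beta^*)\big(1-2tD(t)\big)=2\beta^*-2\big(1-Q(t)\big).$$
For $t>z_0$, it is $t^{-2}\le2\beta^*$, and $1-Q(t)=0$. It remains to note that $\int(1-Q)\,d\kappa=\mathbb E\,\chi(Z)$. □

### 4.2. From the Distribution to $n$ Sources

**Lemma 6.** *Let $n$ be even and $\beta^*n+99\le B<n/2$. For every profile, there are an input in $\mathbb R$ symmetric about $0$, a scale $s>0$, and a point $\xi$ such that $F(\xi)<L_s(0)$.*

*Proof.* Put $k=n/2-9$ and $b=(B-15)/(2k)$, so that $0<b<1/2$.

Replacing $\phi(w)$ by $\phi(w/a^2)$ multiplies $F$ by $a^2$, replaces $L_s$ by $a^2L_{s/a}$, and replaces $\chi(z)$ by $\chi(az)$. The quantity $\mathbb E\,\chi(aZ)=\int(1-Q(t/a))\,d\kappa(t)$ varies continuously from $0$ to $1$. We may therefore assume $\mathbb E\,\chi(Z)=b$, and we use $s=1$.

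Since $D(t)\le t$, we have $Q(1/3)\le2/9$. Hence $\frac79\chi(1/3)\le b<\frac12$, which gives
$$\chi(1/3)<2/3. \tag{6}$$
Below, $\xi>0$ is sufficiently small, with $n$ and $\phi$ fixed.

*The first $2k$ sources.* For $u\in[0,1]$, put sources at $\pm r_1,\dots,\pm r_k$, where $r_j=Q^{-1}((j-u)/k)\in[0,z_0]$. When $u$ is uniform, their contribution to $L_1(\xi)-L_1(0)$ has mean $2k(J(\xi)-J(0))$. Fix $u$ for which it is at most this mean. By Lemma 5, the contribution is at most
$$\big(4k(\beta^*-b)+o(1)\big)\xi^2\le\big(2(\beta^*n-B+15)+o(1)\big)\xi^2\le(-168+o(1))\xi^2. \tag{7}$$

Give each of these sources $p$ the weight $\omega(|\xi-p|)$, and let $Y$ be the budget they consume. For any nondecreasing $g$ with values in $[0,1]$,
$$\Big|\sum_jg(r_j)-k\,\mathbb E\,g(Z)\Big|\le1.$$
Indeed, as a function of $u$ the sum is monotone, varies by at most $1$, and has mean $k\,\mathbb E\,g(Z)$. Apply this to the two outer functions in
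$$\chi(\max\{r-\xi,0\})\le\chi(|r\pm\xi|)\le\chi(r+\xi).$$
Their expectations at $r=Z$ both tend to $b$ as $\xi\to0$, because $Z$ has a density. So $|Y-2kb|<3$ for small $\xi$, which means that $12<B-Y<18$.

*The last $18$ sources.* Put nine sources at each of $\pm r$. With weights $\omega(r\pm\xi)$ they consume
$$N(r)=9\big(\chi(r-\xi)+\chi(r+\xi)\big).$$
The function $N$ is nondecreasing and right-continuous, tends to $18$, and satisfies $N(1/3-\xi)<12$ by (6). Hence some $r\ge1/3-\xi$ has $N(r-)\le B-Y\le N(r)$. By the last statement of Lemma 1, these sources have best responses that consume exactly $B-Y$.

Using $\omega(r)$ in the definition of $\rho(r\pm\xi)$, we obtain
$$\rho(r+\xi)+\rho(r-\xi)-2\rho(r)\le2\omega(r)\xi^2\le2\xi^2/r^2.$$
So the nine pairs contribute at most $(162+o(1))\xi^2$ to $L_1(\xi)-L_1(0)$. Together with (7), this gives $L_1(\xi)<L_1(0)$.

All $n$ weights are best responses at $\xi$, and they consume exactly $B$. By Lemma 2, $F(\xi)=L_1(\xi)$. □

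**Theorem 4.** *Let $\beta^*n+100\le B<n$. For every profile, some input with $n$ sources has at least two truth vectors and a non-convex objective. The input lies in $\mathbb R$ if $n$ is even, and in $\mathbb R^2$ otherwise.*

*Proof.* If $B\ge\lceil n/2\rceil$, split the sources as evenly as possible between $0$ and $1$. Then $F(0)=F(1)=0<F(1/2)$. So assume $B<\lceil n/2\rceil$.

For even $n$, Lemmas 6 and 2 give an even function $F$ with $F(\xi)<F(0)$, which proves the claim.

For odd $n$, apply Lemma 6 with $n-1$ sources and budget $B-1$, and let $A<A'$ be the two sides of its inequality. Place this input on the horizontal axis, and add a source at $(0,H)$. Giving the new source weight zero shows that $F(\xi,0)\le A$. On the vertical axis, Lemma 2 with the scales $s$ and $\sqrt H$ gives
$$F(0,y)\ge\begin{cases}A'-s^2\big(1-\rho(H/(2s))\big),&y\le H/2,\\ H\big((n-1)\rho(\sqrt H/2)-B\big),&y\ge H/2.\end{cases}$$
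Both bounds exceed $A$ when $H$ is large. Hence no minimizer lies on the vertical axis. A minimizer and its mirror image are then two truth vectors whose midpoint is not one. □

By Theorems 3 and 4, the largest number of sources that a separable normalization can discard is $\beta^*n+O(1)$, whether one requires convexity or only uniqueness on all inputs.

## 5. A Linear Time Algorithm

Fix an integer $m$ with $1\le m<\beta^*n$, and put $\eta=\beta^*-m/n$. The weights of the Dawson profile are unbounded near a source, so we truncate them.

Write $\chi_D,\omega_D$ for the functions of the Dawson profile, and define $z_1$ by $\chi_D(z_1)=\tau:=\eta/2$. Throughout this section, $B=m$ and $\kappa$ is the Dawson measure conditioned on $[z_1,z_0]$. Thus
$$\chi(z)=\frac{\max\{\chi_D(z)-\tau,0\}}{1-\tau},\qquad \omega(z)=\frac{\omega_D(\max\{z,z_1\})}{1-\tau}.$$
Let $M=\omega(0)$. Since $\phi(M)=0$, we may restrict all weights to $[0,M]$, and optimal weights exist by compactness. We count arithmetic operations and evaluations of $\chi$ and $\omega$ at unit cost.

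**Lemma 7.** *The following hold.*

1. *The function $F(x)-\eta n\|x\|^2$ is convex. In particular, $p^*$ is unique.*
2. *We have $z_1\ge\eta/6$ and $z_0^{-2}\le M\le21/\eta$.*
3. *Under any feasible weights, any $n/2$ or more sources have total weight at least $n/9$.*

*Proof.* For $z>z_1$, $z\neq z_0$, Theorem 3 gives
$$(z\omega)'\ge2\Big(\frac{\beta^*-\tau}{1-\tau}-\chi\Big)\ge2(\beta^*-\tau-\chi).$$
For $z<z_1$, we have $(z\omega)'=M\ge\omega_D(z_1)\ge2(\beta^*-\tau)$, again by Theorem 3. So the profile is $(2,\beta^*-\tau)$-admissible, and Lemma 4 gives the first claim.

The Dawson density is at most $1/D(z_0)<3$. Hence $\tau\le3z_1$ and $M\le3/((1-\tau)z_1)\le21/\eta$. Also, $M=\int t^{-2}d\kappa\ge z_0^{-2}$.

Finally, $\rho(z_0)=1$ implies $z_0^2w\ge1-\phi(w)$ for every $w$. Summing over the given sources, their weight is at least $(n/2-m)/z_0^2\ge n/9$. □

We next verify that distant sources are in fact discarded.

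**Theorem 5.** *Suppose that $n-m$ sources lie within distance $R$ of a point $o$, and the others are arbitrary. Then $\|p^*-o\|=O(\eta^{-1/2}R)$. Moreover, for some $R'=O(\eta^{-3/2}R)$, there are optimal weights that vanish on every source farther than $R'$ from $p^*$. Moving these sources to any other positions farther than $R'$ from $p^*$ leaves $p^*$ unchanged.*

*Proof.* Weight $M$ on the $n-m$ given sources and zero elsewhere is feasible. With Lemma 7, this yields
$$\frac n9\max\{\|p^*-o\|-R,0\}^2\le F(p^*)\le F(o)\le MnR^2.$$
So $\|p^*-o\|\le(1+3\sqrt M)R$.

Let $r\le(2+3\sqrt M)R$ be the $(n-m)$-th smallest distance from $p^*$ to a source, and put $R'=z_0r/z_1$. If $r=0$, give weight $M$ to the sources at $p^*$ and zero to the rest. Then $F(p^*)=0$ both before and after the move.

If $r>0$, the function (5) at $x=p^*$ satisfies
$$\Sigma(r/z_0)\ge m+1,\qquad\Sigma(r/z_1)\le m. \tag{8}$$
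So $\Sigma(s)=m$ for some $s\le r/z_1$. The weights $w_i=\omega(\|p^*-p_i\|/s)$ are optimal by Lemma 2, and they vanish beyond distance $R'$. The quadratic $G(x)=\sum_iw_i\|x-p_i\|^2$ lies above $F$ and touches it at $p^*$, so $\nabla G(p^*)=0$.

The move changes neither $\Sigma(s)$, nor $w$, nor $G$. Thus the new objective also lies below $G$ and touches it at $p^*$. It is convex, and any subgradient at $p^*$ must equal $\nabla G(p^*)=0$. Hence $p^*$ is its unique minimizer. □

Our algorithm is the alternating minimization of [2], with an approximate weight step.

**Lemma 8.** *Given $x$ and $\delta\in(0,1)$, one can find feasible weights $w\in[0,M]^n$ with $\sum_iw_i\|x-p_i\|^2\le(1+\delta)F(x)$ in $O(nd+n\log\frac1{\eta\delta})$ time.*

*Proof.* Compute the distances, and select the $(n-m)$-th smallest one, $r$. If $r=0$, give weight $M$ to the sources at $x$ and zero to the rest.

Otherwise (8) holds at $x$. After $O(\log\frac1{\eta\delta})$ bisection steps, each taking $O(n)$ time, we have $s_-<s_+$ with
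$$\Sigma(s_-)>m\ge\Sigma(s_+),\qquad s_+^2\le(1+\delta)s_-^2.$$
Let $w_i^\pm=\omega(\|x-p_i\|/s_\pm)$, and let $C_\pm$ be the costs of these two weight vectors at $x$. By Lemma 2,
$$\frac{C_\pm}{s_\pm^2}+\Sigma(s_\pm)-m=\frac{L_{s_\pm}(x)}{s_\pm^2}\le\frac{F(x)}{s_\pm^2}.$$
Take the convex combination of $w^-$ and $w^+$ whose coefficients average $\Sigma(s_-)$ and $\Sigma(s_+)$ to $m$. It is feasible because $\phi$ is convex. Averaging the two inequalities shows that its cost $C$ satisfies $C/s_+^2\le F(x)/s_-^2$. □

**Algorithm 1** $(1+\epsilon)$-algorithm with $m$ discarded sources

> **Input:** $p_1,\dots,p_n\in\mathbb R^d$, $m$, and $\epsilon\in(0,1)$. Set $\theta=\eta/(4M)$ and $\delta=\theta\epsilon/16$.
>
> 1. Let $x$ be a coordinate-wise median of the sources.
> 2. Repeat $T=\lceil\frac4\theta\ln\frac{18M}\epsilon\rceil$ times:
>    - (a) compute weights $w$ at $x$ by Lemma 8;
>    - (b) replace $x$ by $\sum_iw_ip_i/\sum_iw_i$.
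> 3. Output $x$.

**Theorem 6.** *Algorithm 1 is deterministic and outputs $x$ with $F(x)\le(1+\epsilon)F(p^*)$. Its time complexity is $O\big(\eta^{-2}\,n(d+\Lambda)\Lambda\big)$, where $\Lambda=\log\frac1{\eta\epsilon}$.*

*Proof.* Write $F^*=F(p^*)$ and $E(x)=F(x)-F^*$. Let $w^*\in[0,M]^n$ be optimal at $p^*$, so that $p^*$ is the corresponding weighted mean.

Let $x_0$ be the starting point. In each coordinate, at least $n/2$ sources are at least as far from $p^*$ as $x_0$ is. Applying Lemma 7 to each coordinate and summing gives $F^*\ge\frac n9\|x_0-p^*\|^2$. Using the weights $w^*$ at $x_0$, we get
$$E(x_0)\le Mn\|x_0-p^*\|^2\le9MF^*.$$

Now consider an iteration from $x$ to $x'$ with weights $w$, and put $G(y)=\sum_iw_i\|y-p_i\|^2$. Then $G\ge F$, the point $x'$ minimizes $G$, and $G(x)\le(1+\delta)F(x)$. Let $h=\theta(p^*-x)$. Since $x=\frac1{1+\theta}(x-h)+\frac\theta{1+\theta}p^*$, convexity gives $F(x-h)\ge F(x)+\theta E(x)$. Lemma 7 gives $\eta n\|h\|^2\le\theta^2E(x)$. Therefore
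$$\begin{aligned}F(x')\le G(x+h)&=2G(x)-G(x-h)+2\|h\|^2\sum_iw_i\\&\le(1+2\delta)F(x)-\theta E(x)+\frac{2M\theta^2}\eta E(x)\\&=(1+2\delta)F(x)-\frac\theta2E(x).\end{aligned}$$
By the choice of $\delta$,
$$E(x')\le\Big(1-\frac\theta4\Big)E(x)+\frac{\theta\epsilon}8F^*.$$
After $T$ iterations, the error is at most $9Me^{-\theta T/4}F^*+\frac\epsilon2F^*\le\epsilon F^*$.

Step 1 takes $O(nd)$ time by linear time selection. There are $T=O(\eta^{-2}\Lambda)$ iterations, and each takes $O(nd+n\Lambda)$ time. □

**Remark 1.** Convexity is preserved under sums and linear substitutions. Thus several objects, each with its own source weights, can be coupled by convex constraints or regularizers without creating spurious local minima.

**Remark 2.** The constant $\beta^*$ is exact for separable normalizations. For arbitrary normalizations, Theorems 1 and 3 place the largest fraction compatible with convexity between $0.2216\ldots$ and $1/4$. We have not determined its value.

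## 6. Appendix

### 6.1. Basic Properties of the Objective

As an infimum of continuous functions, $F$ is upper semicontinuous. For any $\delta>0$ and all $y$ close enough to $x$, we have $\|y-p_i\|^2\ge(1-\delta)\|x-p_i\|^2$ for every $i$, and so $F(y)\ge(1-\delta)F(x)$. Hence $F$ is continuous.

Since $\mathcal W$ is closed and omits $0$, the total weight has a positive minimum on $\mathcal W$. Thus $F(x)\to\infty$ as $\|x\|\to\infty$, and $F$ attains its minimum.

Suppose that weights satisfying (2) have finite cost at $x$ and some of them are infinite. The infinite ones belong to sources located at $x$. Add $\delta>0$ to every finite weight. The constraint becomes strict, because $B>0$ and a profile is strictly decreasing wherever it is positive. The infinite weights can then be replaced by large finite ones at no cost. Letting $\delta\to0$ shows that infinite weights do not change $F$.

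### 6.2. Proof of Theorem 1

Choose $w\in\mathcal W$ with the smallest total weight $W>0$. Let $A$ index its $m$ largest entries, whose sum is $W_A\ge Wm/n$. Put the sources in $A$ at $1$ and the others at $0$. Since $A$ can be discarded, $F(0)=0$.

The quadratic $G(x)=(W-W_A)x^2+W_A(1-x)^2$ lies above $F$. At $x=1/2$ all distances are equal, so $F(1/2)=W/4=G(1/2)$. Since $F$ is convex, it has a supporting line at $1/2$, and this line must be the tangent of $G$. Evaluating it at $0$ gives
$$0=F(0)\ge G(1/2)-\tfrac12G'(1/2)=W_A-\frac W4\ge W\Big(\frac mn-\frac14\Big).$$
Hence $m\le n/4$. □

### 6.3. Proof of Lemma 1

The function $g(a)=\inf_{w\ge0}(wa+\phi(w))$ is concave and nondecreasing. It satisfies $g(0)=g(0+)=\inf\phi=0$ and $g(\infty)=\phi(0)=1$. Its right derivative $g'_+$ decreases to $0$, so $g'_+(a)=\nu((a,\infty))$ for a measure $\nu$ on $(0,\infty)$. Integration gives $g(a)=\int\min\{a,y\}\,d\nu(y)$.

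Let $\kappa$ be the image of $y\,d\nu(y)$ under $y\mapsto\sqrt y$. Its total mass is $g(\infty)=1$, and it represents $\rho(z)=g(z^2)$ as claimed.

Conversely, any probability measure $\kappa$ on $(0,\infty)$ defines such a function $g$. Then $\phi(w)=\sup_{a\ge0}(g(a)-wa)$ is a profile, and conjugating again returns $g$.

By the same conjugacy, the best responses to $z>0$ are exactly the supergradients of $g$ at $z^2$. They form the interval $[\omega(z),\omega(z-)]$. On this interval $\phi(w)=\rho(z)-wz^2$, which runs from $\chi(z)$ down to $\chi(z-)$. Finally, letting $z\downarrow0$ gives $\phi(\omega(0))=0$, so $\omega(0)$ is a best response to $0$. □
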